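# PoolQVI: The Tradeoff Between Samples, Memory and Asynchrony in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many samples $p$ asynchronous agents with $M$ bits of shared memory need to solve a discounted Markov decision process through a generative model. Delays may be unbounded and may depend on the samples. Let $H=(1-\gamma)^{-1}$. We show that finding an $\varepsilon$-optimal policy requires
$$\tilde\Omega\Big(\frac{|\mathcal S||\mathcal A|H^3}{\varepsilon^2}+\Big(1+\frac{|\mathcal S||\mathcal A|}{M}\Big)\frac{pH^2}{\varepsilon}\Big)$$
samples. We propose PoolQVI, which attains this bound for $\varepsilon\le1$ at every memory size down to $\tilde{\mathcal O}(|\mathcal S|)$. The match is up to logarithms and a factor $H^\alpha$ in the second term, for any fixed $\alpha>0$. That factor disappears when the memory can hold a Q-table. Under bounded delays, a variant reduces the horizon dependence of AsyncQVI (Zeng, Feng and Yin, 2020) from $H^5$ to the optimal $H^3$ with $\tilde{\mathcal O}(|\mathcal S|)$ memory.

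## 1 Introduction

Reinforcement learning systems often run many copies of a simulator in parallel. In an asynchronous (async) system, no agent waits for another, and results reach the shared memory in whatever order they finish. This avoids idle time, but it can bias the data. If an outcome is slow to simulate, it is underrepresented among the results that have arrived. A learner can protect itself by recording which results are missing, and those records take memory. This paper quantifies the resulting tradeoff.

We consider a Discounted Markov Decision Process (DMDP) $(\mathcal S,\mathcal A,\mathrm P,\mathrm r,\gamma)$ with finite state and action spaces. Taking action $a$ at state $i$ leads to state $i'$ with probability $p^a_{ii'}$ and earns $r^a_{ii'}\in[0,1]$. For a policy $\pi:\mathcal S\to\mathcal A$, the vector $\mathbf v^\pi$ lists the expected discounted returns. Let $\pi^*$ be an optimal policy, with value $\mathbf v^*$. We call $\pi$ *$\varepsilon$-optimal* when $\|\mathbf v^*-\mathbf v^\pi\|_\infty\le\varepsilon$. The DMDP is accessible only through a *generative model* $\texttt{GM}$, which returns an independent transition $(i',r)$ from any requested pair $z=(i,a)$. Throughout,
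$$\mathcal Z=\mathcal S\times\mathcal A,\qquad m=|\mathcal S||\mathcal A|,\qquad H=(1-\gamma)^{-1}.$$

Zeng et al. (2020) gave the first async-parallel algorithm for this problem with a sample complexity bound. Their AsyncQVI stores $\mathcal O(|\mathcal S|)$ numbers and uses $\tilde{\mathcal O}((B_1+B_2)H^5/\varepsilon^2)$ samples. Here $B_1\ge m$ bounds the time between updates of a pair, and $B_2$ bounds the delay.

We remove the bounded-delay assumption. For any width $w$ with $|\mathcal S|\le w\le m$, our algorithm PoolQVI uses $\tilde{\mathcal O}(w)$ bits of shared memory and
$$\tilde{\mathcal O}\Big(\frac{mH^3}{\varepsilon^2}+\frac mw\cdot\frac{pH^{2+\alpha}}{\varepsilon}\Big)$$
samples under every schedule. The factor $H^\alpha$ is absent when $w=m$. We also prove that the second term is necessary, apart from $H^\alpha$ and logarithms.

Memory therefore determines how many async agents can be used at the optimal sequential sample complexity. With a Q-table, the limit is $\tilde\Theta(|\mathcal S||\mathcal A|H/\varepsilon)$ agents. With $\tilde{\mathcal O}(|\mathcal S|)$ memory, it lies between $|\mathcal S|H^{1-\alpha}/\varepsilon$ and $\tilde{\mathcal O}(|\mathcal S|H/\varepsilon)$.

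**Notation.** Vectors are bold, and inequalities between them hold entrywise. The letter $i$ denotes the state of the pair $z$ under discussion, and $y^+=\max\{y,0\}$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide polylogarithmic factors in $m,p,H,1/\varepsilon,1/\delta$, whose degree may depend on the constant $\alpha\in(0,1/2]$.

## 2 Related Works

Async dynamic programming is developed in Bertsekas and Tsitsiklis (1989), and Tsitsiklis (1994) proved that async Q-learning converges. The closest work to ours is Zeng et al. (2020). Table 1 compares the guarantees.

**Table 1: Async-Parallel Results For DMDPs** (logarithms omitted, $\varepsilon\le1$).

| Result | Delays | Samples | Shared memory |
|---|---|---|---|
| Zeng et al. (2020) | bounded | $(B_1+B_2)H^5/\varepsilon^2$ | $\lvert\mathcal S\rvert$ |
| Corollary 4.5 | bounded | $(m+B_2)H^3/\varepsilon^2$ | $\lvert\mathcal S\rvert$ |
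| Theorem 4.4 | arbitrary | $mH^3/\varepsilon^2+(m/w)pH^{2+\alpha}/\varepsilon$ | $w$ |
| Theorem 4.4 | arbitrary | $mH^3/\varepsilon^2+pH^2/\varepsilon$ | $m$ |
| Lower bound, Corollary 5.2 | arbitrary | $mH^3/\varepsilon^2+(1+m/M)pH^2/\varepsilon$ | $M$ |

The sequential problem needs $\tilde\Omega(mH^3/\varepsilon^2)$ samples (Azar et al., 2013; Sidford et al., 2018a; Feng et al., 2019). With memory of Q-table size, this rate was reached for $\varepsilon\le1$ by Sidford et al. (2018a), for $\varepsilon\le\sqrt H$ by Jin et al. (2024), and for all $\varepsilon<H$ by Chen et al. (2026). Among model-based results, Li et al. (2024) cover all accuracies, and Zurek and Chen (2026) obtain the sharp logarithm for nonadaptive sampling. These analyses assume that every requested sample is delivered. Much of the recent work on "asynchronous Q-learning" concerns a single Markovian trajectory, which is a different setting.

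Our algorithm builds on several known ideas.

- Monotone underestimates and reference vectors come from Sidford et al. (2018a,b), and the total-variance argument from Azar et al. (2013).
- Controlling a DMDP through regret at each state goes back to Even-Dar et al. (2009).
- Sampling constraints by multiplicative weights is due to Clarkson (1995). See Assadi et al. (2019) for a streaming version, and Assadi (2024) and Objois and Vladu (2025) for approximate versions.
- Pools at several time scales appear in small-memory online learning (Peng and Zhang, 2023; Peng and Rubinstein, 2023).

On the lower-bound side, hiding informative outcomes by delaying them is known from bandits with reward-dependent delays (Lancewicki et al., 2021). A union bound over memory states against a random set is used in streaming lower bounds for finding a missing item (Stoeckl, 2023). Huang et al. (2026) prove a bandit tradeoff between memory and the number of batches. We are not aware of an earlier bound for DMDPs that relates samples, memory and the number of async agents.

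## 3 Preliminaries

This section recalls a property of value iteration, fixes the computational model, and introduces our sampling routine.

### 3.1 Monotone Value Iteration

For $z=(i,a)$ and $\mathbf x\in\mathbb R^{\mathcal S}$, define
$$Q_z(\mathbf x)=\mathbb E_z[r+\gamma x_{i'}],\qquad [T_\pi\mathbf x]_i=Q_{(i,\pi_i)}(\mathbf x),$$
where $\mathbb E_z$ averages over $(i',r)\sim\texttt{GM}(z)$. Each $Q_z$ is affine and nondecreasing. The operator $T_\pi$ is a monotone contraction with fixed point $\mathbf v^\pi$. Iterating it gives
$$\mathbf v\le T_\pi\mathbf v\quad\Longrightarrow\quad\mathbf v\le\mathbf v^\pi\le\mathbf v^*.\tag{1}$$

### 3.2 Asynchronous-Parallel Sampling

There are $p$ identical agents and a shared memory of $M$ bits. Each agent repeatedly performs a *job*.

**Algorithm 1: One job**

1. **Request** (atomic). Read and update the shared memory, obtaining a pair $z$ and an integer $n\ge1$.
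2. **Sample.** Call $\texttt{GM}(z)$ $n$ times. The agent may also read the shared memory without a lock.
3. **Commit** (atomic). Update the shared memory using the job's private data, then erase those data.

Every step may use randomness and arbitrary private computation. The algorithm ends when the shared memory enters a halting state, which encodes the output policy and never changes again. AsyncQVI has this form: its agents never wait for outstanding samples and carry nothing from one job to the next.

**Assumption 3.1 (Arbitrary Asynchronism).** A scheduler decides which agent moves next. It knows the DMDP and the whole past, including uncommitted samples, but not future randomness. It may leave a job pending for any length of time.

The sample complexity counts every call made before halting, whether or not it is committed.

All estimates in PoolQVI come from the following routine. Its inputs are a list $\mathcal L\subseteq\mathcal Z$, tolerances $\zeta,\eta\in(0,1)$, and one or two functions $g(z,i',r)$, each with a known bound $|g|\le G$. The functions stay fixed while the routine runs. The number $\Lambda\ge1$ is a confidence parameter.

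**Algorithm 2: Sweep**

Set $n=\lceil3\Lambda(\zeta^{-2}+\eta^{-1})\rceil$ and split $\mathcal L$ into $\lceil|\mathcal L|/w\rceil$ chunks of at most $w$ pairs. For each chunk $U$ in turn, make *attempts* $k=0,1,\dots$ until $U$ is empty:

1. Take a new serial number, and reset the count and sums of every $z\in U$.
2. Answer the next $2^kn|U|$ requests with single-call jobs, $2^kn$ for each $z\in U$.
3. A commit with the current serial number increments its pair's count. It adds each value $g$, rounded toward zero to a multiple of $G/n$, to the corresponding sum. Other commits are ignored.
4. The next request closes the attempt. Each $z$ with count at least $(1-\eta)2^kn$ leaves $U$, and its estimates $\hat g_z=\text{sum}/(2^kn)$ go to the calling program.

The closing request runs the calling program up to the next attempt and receives that attempt's first job.

**Proposition 3.2 (Sampling Under Arbitrary Delays).** Under Assumption 3.1, a sweep makes at most
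$$|\mathcal L|\,n+2\lceil|\mathcal L|/w\rceil\lceil\log_2p\rceil\,p/\eta$$
calls. Conditionally on the past, with probability at least $1-4|\mathcal L|(\lceil\log_2p\rceil+1)e^{-\Lambda}$, all its estimates satisfy
$$|\hat g_z-\mathbb E_zg|\le\zeta\sqrt{\mathbb E_zg^2}+2\eta G.\tag{2}$$

The proof is in Appendix A.

## 4 PoolQVI: Q-value Iteration with Sampled Pools

PoolQVI runs in *epochs*. An epoch with radius $\beta>\varepsilon$ starts from a vector $\mathbf u$ and a policy $\pi$ that should satisfy
$$\mathbf 0\le\mathbf u\le T_\pi\mathbf u,\qquad\mathbf v^*-\mathbf u\le\beta\mathbf 1.\tag{3}$$
It performs $L=\tilde{\mathcal O}(H)$ steps and halves the radius.

Accurate estimates are too costly to recompute at every step, and too numerous to store for every pair. We therefore store them only for small random *pools* of pairs. Long-lived pools get accurate estimates, and short-lived pools get coarse ones. A pair is likely to enter a pool when its Q-values have recently exceeded the iterates.

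**Parameters.** Let $\lambda=\lceil\ln(11m)\rceil\ge3$ and $K=\lceil\lambda^{1/\alpha}\rceil\ge\lambda^2$. Let $J$ be the least positive integer with $L:=K^J\ge12H$. For $0\le j\le J$, put
$$R_j=\lambda^{j-J},\qquad\theta_j=R_j/K^{j+1},$$
so that $1\ge\theta_0\ge\dots\ge\theta_J=1/(KL)$. With $C_\alpha$ a sufficiently large constant, put
$$\Lambda=C_\alpha\ln\frac{2mpH}{\varepsilon\delta},\qquad\kappa=K\big(2|\mathcal S|\ln(m+1)+\Lambda\big),\qquad\xi=\theta_J\varepsilon/8.$$
We write $\lfloor\cdot\rfloor_\xi$ for rounding down to a multiple of $\xi$. A *level-$j$ block* is a set of steps $[kK^j,(k+1)K^j)\subseteq[0,L)$ with $k$ an integer.

**Probes.** Within an epoch, define
$$h=r+\gamma u_{i'}-u_i,\qquad\varphi^2=H+\beta^2,\qquad s_z=\beta\sqrt{1+\mathbb E_zh^2/\varphi^2}.$$
The unknown number $s_z\ge\beta$ is the error scale of the pair $z$. The routine $\texttt{Probe}(\mathcal L,\mathbf x,\theta)$ is the sweep of $\mathcal L$ with
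$$g_1=r+\gamma x_{i'}-u_i\ \ (G=H),\qquad g_2=h^2\ \ (G=H^2),\qquad\zeta=\frac{\theta\varepsilon}{8\lambda\sqrt H},\qquad\eta=\frac{\theta\varepsilon}{16\lambda H}.$$
For each pair it reports
$$\hat q_z=u_i+\hat g_{1,z},\qquad\hat s_z=\beta\sqrt{1+\hat g_{2,z}/\varphi^2},\qquad\underline q_z=\lfloor\hat q_z-\theta\hat s_z/6\rfloor_\xi.$$

To *offer* a number $q$ for $z=(i,a)$ at step $t$ means the following: if $q>v_i(t+1)$, set $v_i(t+1)\leftarrow q$ and $\pi_i\leftarrow a$.

**Algorithm 3: PoolQVI**

Start with $\mathbf u=\mathbf 0$ and any policy $\pi$. For $\beta=H,H/2,\dots$, while $\beta>\varepsilon$, run this epoch:

1. Set $\mathbf v(0)=\mathbf u$. If $w=m$, form the single pool $\mathcal P_J=\mathcal Z$, run $\texttt{Probe}(\mathcal P_J,\mathbf u,\theta_J)$, and store $b_{J,z}=\underline q_z$.
2. For $t=0,\dots,L-1$, initialize $\mathbf v(t+1)=\mathbf v(t)$ and do (a)–(c).

   (a) If $w<m$, renew $\mathcal P_j$ for each $1\le j<J$ such that $K^j$ divides $t$. Let $I'$ be the steps before $t$ in the level-$(j+1)$ block containing $t$. If $I'$ is empty, take $\hat y_z=0$. Otherwise run $\texttt{Probe}(\mathcal Z,|I'|^{-1}\sum_{t'\in I'}\mathbf v(t'),\theta_j)$ and take
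   $$\hat y_z=\frac{|I'|\,\hat q_z-\sum_{t'\in I'}v_i(t'+1)}{R_j\hat s_z}.$$
   Using a fresh coin, put $z$ in the new $\mathcal P_j$ with probability $\min\{1,2\kappa e^{\hat y_z^+}/m\}$. Then run $\texttt{Probe}(\mathcal P_j,\mathbf u,\theta_j)$ and store $b_{j,z}=\underline q_z$.

   (b) If $w<m$, run $\texttt{Probe}(\mathcal Z,\mathbf v(t),\theta_0)$ and offer each $\underline q_z$.

   (c) Sweep each pool $\mathcal P_j$ with $g=\gamma(v_{i'}(t)-u_{i'})$, $G=\beta$ and $\zeta=\eta=\theta_J/24$. For each member $z$, offer $b_{j,z}+\lfloor\hat g_z-\theta_J\beta/8\rfloor_\xi$.
3. Set $\mathbf u\leftarrow\mathbf v(L)$.

Return $\pi$.

Each estimate is used on arrival and then discarded, except for the $b_{j,z}$. The algorithm *aborts*, returning its current policy, if an offer exceeds $\min\{H,u_i+\beta\}$ or a pool in (a) exceeds $88\kappa$ pairs. Hence $u_i\le v_i(t)\le\min\{H,u_i+\beta\}$ always holds, and the stated bounds $G$ are always valid.

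### 4.1 Convergence Analysis

Appendix B defines an event $\mathcal E$ of probability at least $1-\delta$. It proves the next three statements on $\mathcal E$, for every epoch that starts from (3).

**Proposition 4.1 (Accuracy of Offers).** Every probe with parameter $\theta$ satisfies
$$|\hat q_z-Q_z(\mathbf x)|\le\theta s_z/8,\qquad|\hat s_z/s_z-1|\le1/(4\lambda).\tag{4}$$
Every offer for $z$ at step $t$ lies in $[Q_z(\mathbf v(t))-\theta_js_z,\ Q_z(\mathbf v(t))]$, where $j=0$ in (b) and $j$ is the level of the pool in (c). After each step, the iterate and policy satisfy $\mathbf v\le T_\pi\mathbf v$. No offer causes an abort.

A pair outside the pools may be badly underestimated at a particular step. It suffices to control its *regret* over a set $I$ of steps,
$$\rho_z(I)=\sum_{t\in I}\big(Q_z(\mathbf v(t))-v_i(t+1)\big).$$
Since $Q_z$ is affine, a single probe at the average iterate estimates this sum. Step (a) can therefore use the regrets without storing them.

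**Proposition 4.2 (Regret).** The epoch does not abort. For every $1\le j\le J$, every level-$j$ block $I$ and every pair $z$, we have $\rho_z(I)\le R_js_z$.

Applying this bound to the optimal actions over the whole epoch gives convergence.

**Theorem 4.3 (Linear Convergence).** The epoch ends with $\mathbf 0\le\mathbf v(L)\le T_\pi\mathbf v(L)$ and $\mathbf v^*-\mathbf v(L)\le(\beta/2)\mathbf 1$.

### 4.2 $\varepsilon$-optimal Policy

We now state the main upper bound. The proofs for this subsection are in Appendix C.

**Theorem 4.4.** Fix $\alpha\in(0,1/2]$. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $w$ be an integer with $|\mathcal S|\le w\le m$. Under Assumption 3.1, PoolQVI outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. It always uses $\tilde{\mathcal O}(w)$ bits of shared memory and
$$\tilde{\mathcal O}\Big(\frac{mH^3}{\varepsilon^2}+\frac mw\cdot\frac{pH^{2+\alpha}}{\varepsilon}\Big)$$
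samples. For $w=m$, it uses $\tilde{\mathcal O}(mH^3/\varepsilon^2+pH^2/\varepsilon)$ samples.

When delays are bounded, as Zeng et al. assume, the sweep can be simplified.

**Corollary 4.5 (Partial Asynchronism).** Suppose that every job is committed, with fewer than $B_2$ other commits between its request and its commit. For $\varepsilon\in(0,1]$, a variant of PoolQVI outputs an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses $\tilde{\mathcal O}(|\mathcal S|)$ bits of shared memory, $\tilde{\mathcal O}((m+B_2)H)$ jobs and
$$\tilde{\mathcal O}\big((m+B_2)H^3/\varepsilon^2\big)$$
samples. It does not need to know $B_2$.

Since $B_1\ge m$, this saves a factor $H^2$ over AsyncQVI without increasing the number of jobs, up to logarithms. For $1<\varepsilon<H$, running the variant at accuracy $1$ still stays within the AsyncQVI bound.

## 5 A Lower Bound for Asynchronous-Parallel Algorithms

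The next theorem covers every algorithm of the form in Algorithm 1, including randomized algorithms whose jobs have different sizes.

**Theorem 5.1.** Let $|\mathcal S|,|\mathcal A|\ge2$, $\gamma\ge1/2$ and $0<\varepsilon\le H/8$. Let $\ell=\lceil\log_2m\rceil$ and $p\ge6\ell$. Consider an algorithm with $p$ agents and $M$ bits of shared memory. Suppose that, for every DMDP with these parameters and every scheduler, it halts within $N$ calls with an $\varepsilon$-optimal policy with probability at least $0.9$. Then, for an absolute constant $c>0$,
$$N\ge c\,\frac{pH^2}{\ell\,\varepsilon}\,\max\Big\{1,\ \frac{m}{\ell^3(M+\ell)}\Big\}.$$

In the hard instance, one pair has a rare valuable transition, and the scheduler holds every job that sees it. To conceal which pair this is, the scheduler also holds jobs of decoy pairs. It must eventually release most of those jobs, because there are only $p$ agents. We use nested random decoy sets in which half as many pairs are held twice as long. This keeps the number of held jobs roughly constant across time scales, while a small memory cannot single out the longest-held pairs. Appendix D gives the proof.

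We combine this with the sequential lower bound. It states that $\tilde\Omega(mH^3/\varepsilon^2)$ calls are needed when $\varepsilon,\delta,1-\gamma$ are below absolute constants and $|\mathcal S|,|\mathcal A|$ are above absolute constants (Sidford et al., 2018a; Feng et al., 2019).

**Corollary 5.2 (Tradeoff).** In that range, let $M$ exceed $|\mathcal S|$ by a sufficiently large polylogarithmic factor. The minimax sample complexity $N^*$ under Assumption 3.1 satisfies
$$\tilde\Omega\Big(\frac{mH^3}{\varepsilon^2}+\Big(1+\frac mM\Big)\frac{pH^2}{\varepsilon}\Big)\le N^*\le\tilde{\mathcal O}\Big(\frac{mH^3}{\varepsilon^2}+\Big(1+\frac{mH^\alpha}M\Big)\frac{pH^2}{\varepsilon}\Big).$$
With unrestricted memory, $N^*=\tilde\Theta(mH^3/\varepsilon^2+pH^2/\varepsilon)$, and $\tilde{\mathcal O}(m)$ bits suffice to attain this.

## 6 Conclusions and Future Work

We have characterized the sample complexity of async-parallel learning in DMDPs under arbitrary delays, as a function of the number of agents and the shared memory. With $\tilde{\mathcal O}(|\mathcal S|)$ memory, delays bounded by $\mathcal O(m)$ cost only logarithmic factors. Arbitrary delays with the same memory force $\tilde\Omega(|\mathcal A|pH^2/\varepsilon)$ samples.

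Several questions remain. We do not know whether the factor $H^\alpha$ is necessary, or whether the polylogarithmic memory overhead relative to AsyncQVI can be removed. Our upper bounds are not claimed to be optimal for $\varepsilon>1$. The model counts simulator calls and does not charge for contention or for the length of atomic steps. It would also be interesting to allow agents some private memory that persists between jobs.

# Supplementary Material

## A Missing Proof of Proposition 3.2

**Cost.** At most $p$ jobs are pending when attempt $k$ closes. Each pair that remains in $U$ accounts for more than $\eta2^kn$ of them. So at most $p/(\eta2^kn)$ pairs remain, and attempt $k+1$ issues at most $2p/\eta$ jobs. Since $\eta n\ge1$, no pair remains once $2^k\ge p$. Summing over attempts and chunks gives the bound.

**Accuracy.** We may draw all the samples of an attempt when it opens, and reveal each one when its job calls $\texttt{GM}$. This does not change the law of the execution. Conditionally on the past, the $n'=2^kn$ samples assigned to a pair are i.i.d. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$, the average of $g$ over all of them differs from $\mathbb E_zg$ by at most
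$$\sqrt{\frac{2\Lambda\,\mathbb E_zg^2}{n'}}+\frac{4G\Lambda}{3n'}\le\zeta\sqrt{\mathbb E_zg^2}+\frac49\eta G.$$
Rounding changes the average by at most $G/n\le\eta G/3$. A reported estimate replaces at most $\eta n'$ terms by zero. Whichever terms the scheduler selects, this changes the average by at most $\eta G$. A union bound over pairs, attempts and the two functions proves (2). ∎

## B Missing Proofs from Section 4.1

### B.1 The event $\mathcal E$

Consider a renewal of $\mathcal P_j$, with $I'$ as in step (a). Define
$$y_z=\frac{\rho_z(I')}{R_js_z},\qquad\omega_z=e^{y_z^+},\qquad\omega(V)=\sum_{z\in V}\omega_z.\tag{5}$$
Let $\mathcal V$ be the family of all sets
$$\{z:\ K^jQ_z(\mathbf x)-x'_i>R_js_z/K\},\qquad(\mathbf x,\mathbf x')\in\mathbb R^{2|\mathcal S|}.$$
Both $\omega$ and $\mathcal V$ are determined before the renewal begins.

We claim that $|\mathcal V|\le(m+1)^{2|\mathcal S|}$. Any $d+1$ affine functions $f_z$ on $\mathbb R^d$ satisfy a nontrivial relation $\sum_zc_zf_z\equiv c_0$. After a change of sign, either $c_0>0$, or $c_0=0$ and some $c_z$ is negative. In both cases, no point has $f_z>0$ exactly when $c_z<0$. Hence $\mathcal V$ has VC dimension at most $2|\mathcal S|$, and the Sauer–Shelah lemma gives the claim.

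Realize the renewal's coins by independent uniform variables $U_z\in[0,1]$, so that $z$ enters the pool exactly when $U_z\le2\kappa e^{\hat y_z^+}/m$. Conditionally on the past, each of the following properties fails with probability at most $e^{-\Lambda}$.

- **(E1)** Every $V\in\mathcal V$ with $\omega(V)>m/K$ contains a pair with $U_z\le\kappa\omega_z/m$.
- **(E2)** If $\omega(\mathcal Z)\le11m$, then at most $88\kappa$ pairs have $U_z\le4\kappa\omega_z/m$.

For (E1), a fixed set $V$ fails with probability at most $e^{-\kappa\omega(V)/m}\le e^{-\kappa/K}$, and $|\mathcal V|e^{-\kappa/K}\le e^{-\Lambda}$. For (E2), the count has mean at most $44\kappa$, so the Chernoff bound gives failure probability at most $e^{-44\kappa/3}$. Neither property involves the estimates $\hat y_z$, which the scheduler can influence.

Let $\mathcal E$ be the event that (2) holds in every sweep and that (E1) and (E2) hold in every renewal. There are $\mathcal O(JL\lceil\log_2(H/\varepsilon)\rceil)$ sweeps and renewals, and $L\le12KH$. For $C_\alpha$ large enough, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ for the rest of this appendix.

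### B.2 Proof of Proposition 4.1

Put $\tau_z^2=\varphi^2+\mathbb E_zh^2$, so that $s_z=\beta\tau_z/\varphi$. Since $\varepsilon\le\min\{1,\beta\}$,
$$\sqrt H\le\tau_z\le\sqrt{2H}\,s_z/\varepsilon.$$
Every probed vector satisfies $\mathbf u\le\mathbf x\le\mathbf u+\beta\mathbf 1$. Therefore $\mathbb E_zg_1^2\le2\mathbb E_zh^2+2\beta^2\le2\tau_z^2$. By (2) and $\lambda\ge3$,
$$|\hat q_z-Q_z(\mathbf x)|\le\sqrt2\,\zeta\tau_z+2\eta H\le\frac{\theta s_z}{4\lambda}+\frac{\theta\varepsilon}{8\lambda}\le\frac{\theta s_z}8.$$
Also $\mathbb E_zg_2^2\le H^2\tau_z^2$, so
$$|\hat g_{2,z}-\mathbb E_zh^2|\le\zeta H\tau_z+2\eta H^2\le\frac{\sqrt H\,\tau_z+H}{8\lambda}\le\frac{\tau_z^2}{4\lambda}.$$
This says that $|\hat s_z^2/s_z^2-1|\le1/(4\lambda)$, and (4) follows.

In particular, $\frac{11}{12}s_z\le\hat s_z\le\frac{13}{12}s_z$. Together with $\xi\le\theta s_z/8$, this gives
$$Q_z(\mathbf x)-\theta s_z/2\le\underline q_z\le Q_z(\mathbf x),\tag{6}$$
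which handles the offers in (b).

In (c), inequality (2) gives $|\hat g_z-\mathbb E_zg|\le\theta_J\beta/8$, where $\mathbb E_zg=Q_z(\mathbf v(t))-Q_z(\mathbf u)$. The second summand of the offer thus lies in $[\mathbb E_zg-3\theta_J\beta/8,\ \mathbb E_zg]$. Adding (6) for $b_{j,z}$ and using $\theta_J\beta\le\theta_js_z$ gives the stated interval.

Finally, suppose that $\mathbf v(t)\le T_\pi\mathbf v(t)$ at the start of step $t$. This holds at $t=0$ by (3). By (1), every offer is at most
$$Q_z(\mathbf v^*)\le v_i^*\le\min\{H,u_i+\beta\},$$
so no offer causes an abort. At the end of the step, whether or not an offer at state $i$ was accepted, the current action satisfies
$$v_i(t+1)\le Q_{(i,\pi_i)}(\mathbf v(t))\le Q_{(i,\pi_i)}(\mathbf v(t+1)).$$
This completes the induction. ∎

### B.3 Proof of Proposition 4.2

If $z$ belongs to $\mathcal P_j$ during a level-$j$ block $I$, Proposition 4.1 gives
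$$\rho_z(I)\le K^j\theta_js_z=R_js_z/K.\tag{7}$$

If $w=m$, every step has regret at most $\theta_Js_z\le\theta_js_z$, and the proposition follows. Assume now that $w<m$. Step (b) bounds the regret of each step by $\theta_0s_z$. A level-1 block therefore has regret at most $K\theta_0s_z=R_0s_z\le R_1s_z$.

Fix a level-$(j+1)$ block with $1\le j<J$. Let $\Omega_k$ be the total weight $\omega(\mathcal Z)$ in (5) when $I'$ is the union of its first $k$ level-$j$ blocks. Along with the proposition, we prove
$$\Omega_k\le e^{k/K}(1+ek/K)\,m\le11m\qquad(0\le k\le K).\tag{8}$$
The induction is over time, and blocks that end together are treated in increasing order of level. Initially $\Omega_0=m$.

Suppose that (8) holds for some $k<K$, and consider the renewal at the start of the next level-$j$ block $I$. Then $y_z\le\ln(11m)\le\lambda$ for all $z$. By (4) and $|I'|\le K^{j+1}$,
$$\hat y_z=\frac{s_z}{\hat s_z}(y_z+e_z),\qquad|e_z|\le\frac18,\qquad\Big|\frac{s_z}{\hat s_z}-1\Big|\le\frac3{11\lambda}.$$
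Consequently,
$$|\hat y_z^+-y_z^+|\le\frac18+\frac3{11\lambda}\Big(\lambda+\frac18\Big)<\frac12,$$
and so $\omega_z\le2e^{\hat y_z^+}\le4\omega_z$. By (E2), the pool does not overflow. It also contains every pair with $U_z\le\kappa\omega_z/m$.

At the end of $I$, let $V=\{z:\rho_z(I)>R_js_z/K\}$. This set belongs to $\mathcal V$, as we see by taking
$$\mathbf x=K^{-j}\sum_{t\in I}\mathbf v(t),\qquad\mathbf x'=\sum_{t\in I}\mathbf v(t+1).$$
By (7), $V$ is disjoint from the pool. Property (E1) then forces $\omega(V)\le m/K$.

Now append $I$ to $I'$. Weights outside $V$ grow by a factor of at most $e^{1/K}$. Weights inside $V$ grow by a factor of at most $e$, because $\rho_z(I)\le R_js_z$ by induction. Hence
$$\Omega_{k+1}\le e^{1/K}\Omega_k+em/K,$$
which gives (8) for $k+1$. At $k=K$, inequality (8) bounds the regret of the whole level-$(j+1)$ block by $\lambda R_js_z=R_{j+1}s_z$. ∎

### B.4 Proof of Theorem 4.3

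Let $\mathbf P$ be the transition matrix of $\pi^*$. The matrix $\boldsymbol\Pi=H^{-1}(\mathbf I-\gamma\mathbf P)^{-1}$ is stochastic. Let $\mathbf s$ and $\boldsymbol\tau$ collect $s_z$ and $\tau_z$ over the pairs $z=(i,\pi_i^*)$. Squares of vectors are taken entrywise.

For such a pair, $h^*=r+\gamma v^*_{i'}-v_i^*$ has mean zero. Its variance satisfies
$$\sigma_i^2=\mathbb E_z(r+\gamma v^*_{i'})^2-(v_i^*)^2\le2H+\gamma[\mathbf P(\mathbf v^*)^2]_i-(v_i^*)^2,$$
where we used $1+2\gamma H\le2H$. Multiplying by $\boldsymbol\Pi$ yields $\boldsymbol\Pi\boldsymbol\sigma^2\le2H\mathbf 1$.

By (1) and (3), $|h-h^*|\le\beta$. Therefore
$$\boldsymbol\Pi\boldsymbol\tau^2\le(\varphi^2+2\beta^2+4H)\mathbf 1\le5\varphi^2\mathbf 1.$$
Jensen's inequality gives $\boldsymbol\Pi\mathbf s\le3\beta\mathbf 1$.

Let $\bar{\mathbf v}=L^{-1}\sum_{t<L}\mathbf v(t)$. Proposition 4.2 with $R_J=1$ shows that
$$L\big(Q_z(\bar{\mathbf v})-\bar v_i\big)=\rho_z([0,L))+v_i(L)-u_i\le s_z+\beta\le2s_z.$$
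The iterates are nondecreasing and $L\ge12H$, so
$$\mathbf v^*-\mathbf v(L)\le\mathbf v^*-\bar{\mathbf v}=H\boldsymbol\Pi(T_{\pi^*}\bar{\mathbf v}-\bar{\mathbf v})\le\frac{6H\beta}L\mathbf 1\le\frac\beta2\mathbf 1.$$
The remaining assertions follow from Proposition 4.1 and $\mathbf v(L)\ge\mathbf u$. ∎

## C Missing Proofs from Section 4.2

### C.1 Proof of Theorem 4.4

**Correctness.** Condition (3) holds for $\mathbf u=\mathbf 0$ and $\beta=H$. On $\mathcal E$, Theorem 4.3 carries it from each epoch to the next. After $\lceil\log_2(H/\varepsilon)\rceil$ epochs, (1) gives $\mathbf v^\pi\ge\mathbf u\ge\mathbf v^*-\varepsilon\mathbf 1$.

**Samples.** Let $\Sigma_1$ and $\Sigma_2$ be the sums of $n$ and of $1/\eta$ over all sweeps. By Proposition 3.2, the number of calls is at most
$$m\Sigma_1+\tilde{\mathcal O}\big((m/w)\,p\,\Sigma_2\big).$$

A probe with parameter $\theta$ has $n=\tilde{\mathcal O}(H/(\theta\varepsilon)^2)$ and $1/\eta=\tilde{\mathcal O}(H/(\theta\varepsilon))$. An epoch makes at most $2L/K^j$ probes with parameter $\theta_j$. Since $\lambda\le K^\alpha\le\sqrt K$,
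$$\frac L{K^j}\,\theta_j^{-2}=LK^{j+2}\lambda^{2(J-j)}\le K^2L^2,\qquad\frac L{K^j}\,\theta_j^{-1}=KL\lambda^{J-j}\le KL^{1+\alpha}.$$
Step (c) contributes at most $JL$ sweeps per epoch, each with $n=\tilde{\mathcal O}(L^2)$ and $1/\eta=\tilde{\mathcal O}(L)$.

We have $K,J=\tilde{\mathcal O}(1)$, $L=\tilde{\mathcal O}(H)$ and $\varepsilon\le1$. Thus
$$\Sigma_1=\tilde{\mathcal O}(H^3/\varepsilon^2),\qquad\Sigma_2=\tilde{\mathcal O}(H^{2+\alpha}/\varepsilon).$$
If $w=m$, only $j=J$ occurs, and $\Sigma_2=\tilde{\mathcal O}(H^2/\varepsilon)$.

**Memory.** The algorithm stores:

- the policy and the vectors $\mathbf u$, $\mathbf v(t)$ and $\mathbf v(t+1)$;
- two running vector sums for each level;
- the pools and their values $b_{j,z}$;
- $\mathcal O(w)$ sweep records and the loop counters.

The pools have at most $88\kappa J=\tilde{\mathcal O}(|\mathcal S|)$ entries if $w<m$, and $m=w$ entries otherwise. Each stored number is an integer, or an integer multiple of a known unit ($\xi$ or $G/n$). These integers are polynomially bounded in the parameters. The total is $\tilde{\mathcal O}(w)$ bits. ∎

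### C.2 Proof of Corollary 4.5

Take $w=|\mathcal S|$ and $\alpha=1/2$, and replace Algorithm 2 by the following sweep. Issue one job of $n$ calls for each pair in the list. The agent computes the rounded averages, and its commit passes them to the calling program. A counter records how many of these jobs have been committed, and the sweep ends when it reaches $|\mathcal L|$. Any further request before then receives a spare job of $n$ calls, whose result is ignored.

The vectors that define $g$ stay fixed until all listed jobs have been committed, so unlocked reads by those jobs are correct. No sample is omitted from an estimate. Hence (2) holds as in Appendix A, and the correctness and memory arguments are unchanged.

At most $B_2$ jobs are pending at once, because the last of them to commit sees the commits of all the others. Fewer than $B_2$ spare jobs commit between the last listed request and the end of the sweep. Each sweep therefore issues at most $m+2B_2$ jobs. There are $\tilde{\mathcal O}(H)$ sweeps, and they make at most $(m+2B_2)\Sigma_1$ calls. ∎

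## D Missing Proofs from Section 5

### D.1 Proof of Theorem 5.1

The following symbols are local to this proof:
$$\Delta=\frac{8\varepsilon}{H^2},\qquad b=\Big\lfloor\frac p{6\ell}\Big\rfloor,\qquad\mu=M+\ell+10,\qquad k=\frac b{\ell^2\mu}.$$
Let $J$ be the largest nonnegative integer with $m2^{-J}\ge1000\ell^3\mu$, or $J=0$ if there is none. Then $J\le\ell$ and
$$2^J\ge\max\{1,\ m/(2000\ell^3\mu)\}.\tag{9}$$
We show that the algorithm cannot succeed with probability $0.9$ within $N_0=b2^J/(100\Delta)$ calls. By (9), this proves the theorem.

**Step 1: The instances.** Designate one state as the goal. In the null DMDP, every action leaves the state unchanged. The reward is $1$ for transitions from the goal and $0$ otherwise.

For $z=(i,a)$ with $i$ not the goal, the DMDP $\mathcal M_z$ differs in one respect: the pair $z$ moves to the goal with probability $\Delta$. For a pair $z$ at the goal, let $\mathcal M_z$ be the null DMDP.

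In the first case, a policy with $\pi_i\ne a$ has value $0$ at $i$. A policy with $\pi_i=a$ has value
$$\frac{\gamma\Delta H^2}{1+\gamma\Delta H}\ge2\varepsilon,$$
because $\gamma\ge1/2$ and $\Delta H\le1$. Every $\varepsilon$-optimal policy must therefore choose $a$ at $i$.

**Step 2: Nested random sets.** The schedule has $2^J$ *rounds*, viewed as the leaves of a complete binary tree. A node $W$ of height $j$ is a *window* of $2^j$ consecutive rounds. Write $W^+$ for its parent.

Assign sets $D_W\subseteq\mathcal Z$ from the root downward. The root set $D$ contains each pair independently with probability $2^{-J}$. For a non-root window of height $j$, form $D_W$ from $D_{W^+}$ by adding each missing pair independently with probability $1/(2^{j+1}-1)$.

Each pair then belongs to $D_W$ with probability $2^{-j}$. In particular, $D_W=\mathcal Z$ at the leaves. By Bayes' rule and independence across pairs:

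> **(∗)** Given the sets of $W$ and all its descendants, $D_{W^+}$ is a uniformly random subset of $D_W$.

**Step 3: The null run.** Run the algorithm on the null DMDP, for the moment with an unlimited supply of agents. If it halts, continue with dummy single-call jobs that leave the memory unchanged.

Jobs are requested one at a time, and each completes its sampling immediately. The scheduler *marks* each call independently with probability $\Delta$. A job with no marked call is committed at once, and any other job is *held*. A round ends when its $b$th job is held.

When a non-root window $W$ ends, the scheduler *reviews* it. Windows that end together are reviewed in increasing order of height. Let $x_z(W)$ be the number of jobs for $z$ that were requested in $W$ and are still held just before the review.

- If $z\in D_{W^+}$ and $x_z(W)\le k$, these jobs remain held.
- All other held jobs from $W$ are committed, in order of request.

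Call $z$ *exposed* in this review if $x_z(W)>k$. Let $X(W)=\sum_zx_z(W)$. Let $E(W)$ be the set of pairs in $D_W$ that were exposed in the review of $W$ or of a descendant. The root is not reviewed. Note that $x_z(W)=0$ unless $z\in D_W$.

**Step 4: Few jobs are held, and few pairs are exposed.** Give each round its own random tape, independent of the sets. The tape supplies the marks and all the coins used by jobs requested in that round, including the coins of their commits.

Fix a non-root window $W$. No job requested before $W$ is committed between the start of $W$ and its review. Also, idle agents hold no information. Thus $(x_z(W))_z$ and $E(W)$ are determined by three things:

- the shared memory state $\sigma$ at the start of $W$;
- the tapes of the rounds in $W$;
- the sets of $W$ and its descendants.

Condition on these tapes and sets, and consider the run of $W$ from a fixed state $\sigma$. By (∗) and Hoeffding's inequality, each of the following bounds fails with probability at most $e^{-\mu}$:
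$$\sum_{z\in D_{W^+}:\,x_z(W)\le k}x_z(W)\le\frac{X(W)}2+\sqrt{\frac{\mu kX(W)}2},\tag{10}$$
$$|E(W)\cap D_{W^+}|\le\frac{|E(W)|}2+\sqrt{\frac{\mu|E(W)|}2}.\tag{11}$$
For (10), we used that the squares of the numbers $x_z(W)\le k$ sum to at most $kX(W)$.

The actual starting state may depend on $D_{W^+}$, so we take a union bound over all $2^M$ states and all windows. Both bounds then hold throughout the actual null run, except with probability $2^{M+J+2}e^{-\mu}<0.001$. Assume that they hold.

By the inequality of arithmetic and geometric means, the right sides of (10) and (11) are at most
$$\frac12\Big[\Big(1+\frac1\ell\Big)X(W)+\frac b{2\ell}\Big]\qquad\text{and}\qquad\frac12\Big[\Big(1+\frac1\ell\Big)|E(W)|+\frac{\ell\mu}2\Big].$$
Let $X_j$ and $E_j$ be the maxima of $X(W)$ and $|E(W)|$ at height $j$. We have $X_0=b$. Adding the contributions of two children gives
$$X_{j+1}\le(1+1/\ell)X_j+b/(2\ell).$$
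Since $J\le\ell$, it follows that $X_j\le\frac32eb<5b$ at every height.

Each review thus exposes at most $5b/k=5\ell^2\mu$ pairs. Hence
$$E_0\le5\ell^2\mu,\qquad E_{j+1}\le(1+1/\ell)E_j+\ell\mu/2+5\ell^2\mu.$$
Writing $E$ for the set $E(W)$ at the root, we obtain
$$|E|\le5.5\,e\,(J+1)\ell^2\mu\le30\ell^3\mu.\tag{12}$$

The rounds before the current one form a union of at most $J$ completed windows. The number of pending jobs is therefore always at most $b+5bJ\le6b\ell\le p$. So $p$ agents suffice for this schedule.

**Step 5: The output misses many hidden pairs.** Let $\pi$ be the policy encoded in the memory after the last round. If the algorithm has not halted, let $\pi$ be a fixed default policy. Define
$$F_\pi=\{(i,a):\ i\text{ is not the goal and }a\ne\pi_i\}.$$
Then $|F_\pi|=(|\mathcal S|-1)(|\mathcal A|-1)\ge m/4$.

Suppose that $J\ge1$, and put $\nu=m2^{-J}\ge1000\ell^3\mu$. There are at most $2^M$ possible policies $\pi$. Chernoff bounds and a union bound give
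$$|F_\pi\cap D|\ge\nu/5,\qquad|D|\le1.1\,\nu,$$
except with probability $2^Me^{-\nu/200}+e^{-\nu/300}<0.001$. By (12), $|E|\le0.03\,\nu$. Therefore
$$|(F_\pi\cap D)\setminus E|\ge0.15\,|D|>0.\tag{13}$$
If $J=0$, then $D=\mathcal Z$ and $E=\emptyset$, so (13) holds directly.

The rounds contain at least $b2^J$ marked calls, while the expected number of marks among the first $N_0$ calls is at most $\Delta N_0$. By Markov's inequality, the rounds contain more than $N_0$ calls with probability at least $0.99$.

Let $\mathcal G$ be the event that the rounds contain more than $N_0$ calls, $p$ agents suffice, and (13) holds. We have shown that $\mathbb P(\mathcal G)\ge0.98$.

**Step 6: Coupling.** Choose $z^*$ uniformly from $D$, or arbitrarily if $D$ is empty. Run the algorithm on $\mathcal M_{z^*}$ under the same scheduling rules, with one change: if $z^*$ is not at the goal, a call to $z^*$ is marked exactly when it moves to the goal. The scheduler commits all held jobs and continues sequentially after the last round, or earlier if it would need more than $p$ agents.

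Marks are still independent with probability $\Delta$, so we can couple this run with the null run using the same sets and tapes. The samples of the two runs differ only inside held jobs for $z^*$. Since $z^*\in D\subseteq D_W$ for every $W$, a review commits such a job only if $z^*$ is exposed. On $\mathcal G\cap\{z^*\notin E\}$, the shared memories of the two runs therefore agree through all the rounds.

Suppose in addition that $z^*\in F_\pi$. Then the algorithm either does not halt within $N_0$ calls, or outputs $\pi$, which is not $\varepsilon$-optimal for $\mathcal M_{z^*}$. By (13), this happens with probability at least $0.98\cdot0.15>0.1$.

Hence some fixed pair $z$ has conditional failure probability above $0.1$. The scheduler for $\mathcal M_z$ draws its sets in advance from their conditional law given $z^*=z$. It uses only past samples and its own randomness, so it satisfies Assumption 3.1. We conclude that $N>N_0$. ∎

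### D.2 Proof of Corollary 5.2

A scheduler may run a single agent, so the sequential lower bound supplies the first term. For $p\ge6\ell$, Theorem 5.1 supplies the second. For $p<6\ell$, the second term is $\tilde{\mathcal O}(mH^2/\varepsilon)$ and is absorbed by the first.

With unrestricted memory, use the proof above with $J=0$. That case has no reviews and never counts memory states, so it gives $\Omega(pH^2/(\ell\varepsilon))$.

For the upper bound, apply Theorem 4.4 with the largest $w\le m$ whose memory requirement is at most $M$. Then either $w=m$ or $w=\tilde\Omega(M)$, and the stated bounds follow. ∎
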